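# On Ties and Time Stamps in Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum positive sub-optimality gap allows several actions to be optimal at once, while single-policy coverage promises data for only one optimal policy. We determine what offline reinforcement learning (RL) can achieve in linear MDPs from $K$ adaptively collected episodes under these two assumptions alone. Uniformly over instances, the gap does not improve the $1/\sqrt K$ rate, and pessimistic value iteration can be almost this slow on one fixed instance. Nevertheless, we give an algorithm that, on every instance, is almost surely *exactly optimal* from some episode on. It needs no uniqueness of optimal actions, no spanning condition, no bound on density ratios and no knowledge of the behavior policy. It does use the order in which the episodes were logged, and we prove that this is necessary: if the order is discarded, the best rate attainable on every instance is $1/K$, up to a logarithmic factor.

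## 1 Introduction

We study offline RL, in which a policy is learned from $K$ logged episodes. In linear MDPs, pessimistic value iteration (PEVI) has sub-optimality $\tilde O(1/\sqrt K)$ when the log covers one optimal policy well (Jin et al., 2021).

Nguyen-Tang et al. (2023) asked whether a positive gap $\Delta_{\min}$ speeds this up. Their algorithm, BCP-VI, runs a support-constrained PEVI on every prefix of an adaptively collected log. They state two accelerated guarantees. The first is an $\tilde O(1/K)$ bound that allows optimal actions to tie. The second is zero sub-optimality for large $K$, under unique optimal actions and a spanning condition on the features.

Ties look harmless, since either tied action is a correct answer. Under partial coverage, however, an action may be optimal only because of a later action that was never logged. The learner cannot collect its full value, and the shortfall can be arbitrarily small whatever the gap. This leads to our question.

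<p align="center"><em>What is a gap worth when optimal actions tie and the data cover only one way of breaking the ties?</em></p>

The role of uniqueness turns out to be the reverse of the one above. A uniform $1/K$ rate requires some restriction on ties, while zero sub-optimality requires none.

### Our Contributions

| Guarantee | Learner | Upper bound | Lower bound |
|---|---|---|---|
| Uniform | any | $\tilde O(1/\sqrt K)$, known | $\Omega(1/\sqrt K)$, Theorem 1 |
| Per instance | PEVI, BCP-VI | $\tilde O(1/\sqrt K)$, known | $\tilde\Omega(1/\sqrt K)$, Theorem 2 |
| Per instance | order-free | $\tilde O(1/K)$, Theorem 5 | $\Omega(1/K)$ infinitely often, Theorem 4 |
| Per instance | any | $0$ eventually, Theorem 3 | $0$ |

*Table 1: Sub-optimality with a positive gap and one covered optimal policy. The known upper bounds require bounded density ratios. Our lower bounds hold even with bounded ratios.*

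1. We show that the minimax rate stays $1/\sqrt K$ with a constant gap. In particular, the $\tilde O(1/K)$ theorem of Nguyen-Tang et al. (2023) does not hold as stated.
2. We obtain eventual zero sub-optimality from the gap and coverage alone. Our algorithm builds an ensemble of span-constrained policies and executes the *oldest* member that still passes a value test.
3. We show that the order of the episodes carries information that no order-free learner can replace. Such learners can achieve $\tilde O(1/K)$ on every instance, but not $o(1/K)$.

## 2 Related Work

**Gap-dependent offline RL.** Hu et al. (2021) obtain fast rates under uniform feature coverage. Wang et al. (2022) obtain a $1/K$ rate and exact identification in tabular MDPs, with coverage coefficients that are worst-case over *all* optimal policies. The closest work is Nguyen-Tang et al. (2023). We borrow their prefix ensemble and their focus on the span of optimal features, which also appears in online RL (Papini et al., 2021).

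**Ties under partial coverage.** With general function approximation, Chen and Jiang (2022) show that a tie defeats their algorithm, and they then assume uniqueness. Ozdaglar et al. (2023) allow ties and obtain a $1/\sqrt K$ rate. Liu et al. (2026) prove lower bounds for $Q^*$-approximation using two unlogged actions, one of which is bad. We use that device too.

**Per-instance rates and adaptive data.** The contrast between uniform and per-instance rates is familiar in supervised learning (Antos and Lugosi, 1998; Bousquet et al., 2021). Choosing the first plausible item of a countable list is also classical (Gold, 1967; Cover, 1973). Here the list must be generated from the log, which is why its order matters. Our model of adaptive logging follows Nguyen-Tang and Arora (2023).

## 3 Problem Setting

**Linear MDPs.** The horizon is $H$, the state space is standard Borel, and the action space $\mathcal A$ is compact metric. Observed rewards lie in $[0,1]$. For known features $\phi_h(s,a)\in\mathbb R^d$,
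$$r_h(s,a)=\langle\phi_h(s,a),\theta_h\rangle,\qquad P_h(\cdot\mid s,a)=\langle\phi_h(s,a),\nu_h(\cdot)\rangle,$$
where $\|\phi_h\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\int v\,d\nu_h\|\le\sqrt d\|v\|_\infty$. Features are measurable in $s$ and continuous in $a$, so all maximizers below can be chosen by a fixed measurable rule.

**Values and gaps.** Write $T_hV=r_h+P_hV$, and let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, or its state marginal. The initial distribution is $d_1$. Let $J(\pi)$ be the expected return, $J^*$ its maximum, and $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. Then
$$\mathrm{SubOpt}(\pi):=J^*-J(\pi)=\mathbb E_\pi\sum_h\Delta_h(s_h,a_h).$$

**Offline regime.** Episode $k$ is generated by a policy $\mu^k$ that may depend on earlier episodes. We write $\phi_h^k=\phi_h(s_h^k,a_h^k)$. An *instance* is an MDP together with such a logger. A learner maps the first $K$ episodes to a policy $\hat\pi_K$. It is *order-free* if it uses only the multiset of episodes and an independent random seed.

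**Assumption 1 (Optimal-policy concentrability).** There are an optimal policy $\pi^*$, with occupancies $d_h^*$, and measurable functions $\omega_h(s,a)\in(0,1]$ such that almost surely $d_h^{\mu^k}\ge\omega_h\cdot d_h^*$ as measures, for all $k,h$.

For a fixed behavior policy $\mu$, this says exactly that $d_h^*\ll d_h^\mu$, which is Assumption 1 of Nguyen-Tang et al. (2023).

**Assumption 2 (Positive gap).** $\Delta_{\min}:=\inf\{\Delta_h(s,a):\Delta_h(s,a)>0\}>0$.

Let $L_h^*$ be the range of $\Sigma_h^*=\mathbb E_{\pi^*}[\phi_h\phi_h^\top]$. Under $\pi^*$, we have $\phi_h\in L_h^*$ almost surely. We write $\Pi_L$ for the orthogonal projection onto $L$.

## 4 First-Iterate Span-Constrained Value Iteration

### 4.1 Algorithm

Our subroutine $\mathrm{PEVI}(n,\mathcal B,c)$ is the method of Jin et al. (2021), run on the first $n$ episodes. It takes nonempty compact sets $\mathcal B_h(s)$ of allowed actions and a known extra reward $c_h(s,a)\in[0,1]$. With $\hat V_{H+1}=0$ and $\beta_n=dH\log(2n)$, it computes, for $h=H,\dots,1$,
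$$\Sigma_h=I+\sum_{k\le n}\phi_h^k\phi_h^{k\top},\qquad \hat w_h=\Sigma_h^{-1}\sum_{k\le n}\phi_h^k\big(r_h^k+\hat V_{h+1}(s_{h+1}^k)\big),\qquad b_h=\beta_n\|\phi_h\|_{\Sigma_h^{-1}},$$
$$\hat Q_h=\mathrm{clip}_{[0,\,2(H-h+1)]}\big(c_h+\langle\phi_h,\hat w_h\rangle-b_h\big),\qquad \hat V_h(s)=\max_{a\in\mathcal B_h(s)}\hat Q_h(s,a).$$
It returns the greedy policy and the score $\hat J_n(\mathcal B,c)=\frac1n\sum_{k\le n}\hat V_1(s_1^k)$.

We identify a deterministic policy with the sets $\mathcal B_h(s)=\{\pi_h(s)\}$. For subspaces $L=(L_1,\dots,L_H)$, let
$$\mathcal B_h^L(s)=\arg\min_a\mathrm{dist}(\phi_h(s,a),L_h).$$

> **Algorithm 1: First-Iterate Span-Constrained Value Iteration (FS-VI)**
>
> 1. Fix a list of all tuples $(m,I_1,\dots,I_H)$ with $I_h\subseteq[m]$ and $|I_h|\le d$, in nondecreasing order of $m$.
> 2. For the $i$-th tuple, put $L_h=\mathrm{span}\{\phi_h^k:k\in I_h\}$. Let $\pi^i$ be the policy returned by $\mathrm{PEVI}(m,\mathcal B^L,0)$.
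> 3. Output $\pi^i$ for the smallest $i\le K$ with $\hat J_K(\pi^i,0)\ge\hat J_K(\mathcal A,0)-K^{-1/3}$. If there is none, output any policy.

A member $\pi^i$ never changes as $K$ grows. New episodes only change its score.

### 4.2 Minimax bounds

**Theorem 1 (The gap gives no uniform speed-up).** For every $K$ there are two linear MDPs, with $H=2$, $d=4$, common features and a common fixed behavior policy, with the following properties. Both satisfy Assumption 1 and $\Delta_{\min}\ge1/4$, and every positive occupancy of the behavior policy is at least $1/24$. Every learner, even one that knows the behavior policy, has
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi_K)\ge\frac1{22\sqrt K}$$
on one of them. It is also sub-optimal with probability at least $3/8$ on one of them.

**Comparing with Nguyen-Tang et al. (2023).** These instances meet all hypotheses of their Theorem 2, with parameters bounded independently of $K$, and so contradict it. The difficulty lies in the remark after their Assumption 1, which modifies $\pi^*$ off its own path so that it uses only logged actions. The modified policy need not attain $V_h^*$ at other logged states, but their gap-counting lemma needs it to.

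### 4.3 Instance-dependent bounds

The instances of Theorem 1 change with $K$. Existing algorithms are slow even when the instance is fixed.

**Theorem 2 (Pessimism alone is slow).** There is an instance with i.i.d. episodes, constant $\omega_h$ and $\Delta_{\min}=1/2$ on which the following holds. For any bonus multipliers $\beta_K\to\infty$ with $\beta_K=o(\sqrt K)$, PEVI satisfies
$$\Pr\Big(\mathrm{SubOpt}(\hat\pi_K)\ge\frac1{\sqrt K\log^2K}\Big)\to1,$$
with or without the constraint to the support of the behavior policy.

Averaging over prefixes gives the same order for the expected sub-optimality of the BCP-VI mixture.

#### Zero sub-optimality

**Theorem 3.** Under Assumptions 1 and 2, almost surely there is a finite $k^*$ such that FS-VI has $\mathrm{SubOpt}(\hat\pi_K)=0$ for all $K\ge k^*$.

**Remark 1.** Relative to Theorem 4 of Nguyen-Tang et al. (2023), this removes unique optimality, spanning features, the lower bound on occupancies, and knowledge of the behavior support. Our threshold is not explicit. It cannot be bounded through the usual parameters: in Theorem 1, the quantities $d$, $H$, $\Delta_{\min}$, the occupancies, and the positive eigenvalues of $\Sigma_h^*$ are all of constant order.

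#### Without time stamps

**Theorem 4 (The order is necessary).** There is a fixed feature map with $H=2$ and $d=4$ such that, for every order-free learner, some instance with $\omega_h=1/2$ and $\Delta_{\min}=1/2$ has
$$\Pr\Big(\mathrm{SubOpt}(\hat\pi_K)\ge\frac1{256K}\Big)\ge\frac15\quad\text{for infinitely many }K.$$
Its logger is a deterministic sequence of policies, so its episodes are independent.

**Theorem 5 (A nearly matching order-free learner).** Fix any sequence $\rho_K\to\infty$. There is an order-free learner such that, under Assumptions 1 and 2, almost surely for all large $K$,
$$\mathrm{SubOpt}(\hat\pi_K)\le C\,\frac{\rho_K\log K}{K},$$
where $C$ depends only on $d$, $H$ and $\Delta_{\min}$.

**Remark 2.** The separation needs both ties and a changing logger. With unique optimal actions, Step 1 of the proof of Theorem 3 applies with $\mathcal B=\mathcal A$, so plain PEVI is eventually optimal. With i.i.d. episodes, FS-VI applied to a random permutation of the log is order-free, and it is optimal with probability tending to one.

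**Remark 3.** In Theorem 3, Assumption 1 cannot be weakened to the feature coverage condition $\Sigma_h^*\preceq C\,\mathbb E_\mu[\phi_h\phi_h^\top]$, for any learner. The proof follows that of Theorem 4 in Appendix A.4.

## 5 Proof Overview

**For Theorems 1 and 2.** A tied action leads, with small probability, to a state whose optimal action is never logged. That probability acts as a hidden gap.

**For Theorem 3.** An action with feature in $L_h^*$ cannot reach a set of states that $\pi^*$ avoids. The MDP restricted to $L^*$ therefore keeps the gap, and some finite prefix produces an exactly optimal member. Only finitely many members are older, and each sub-optimal one among them eventually fails the test.

**For Theorem 4.** The logger splits its plays evenly between the safe action and a nearby decoy, which it replaces after longer and longer epochs. The two actions then have statistically similar counts and outcomes. What distinguishes them is which one is older.

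**For Theorem 5.** The gap places the optimal action sets in a known countable family. We search for subspaces within which the log shows *no* violation of the surviving candidates. Observing no violations in $K$ episodes bounds their expected size by $\tilde O(1/K)$.

## 6 Discussion

With ties, a gap leads to three different rates: $1/\sqrt K$ uniformly, about $1/K$ per instance from a shuffled log, and zero per instance from an ordered log. Our upper bounds are asymptotic, and their thresholds can be very large. A logarithmic factor separates Theorems 4 and 5. Theorem 4 uses a continuum of actions, and we leave open whether the order matters when there are finitely many.

## Appendix A. Proofs of the Lower Bounds

### A.1 Construction of hard instances

All instances have $H=2$, $d=4$ and features in the probability simplex. First-stage rewards are zero, second-stage rewards are deterministic, and the last transition goes to a terminal state. Unlisted states and actions are copies of listed ones. At the second stage, the logger always plays an action denoted $\circ$. The proofs of Theorems 1 and 4 allow randomized and history-dependent output policies.

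Theorems 2 and 4 share the following second stage, indexed by $\sigma\in\{\pm1\}$. It has a good state $\mathsf g$ and a trap $\mathsf y$.

| State and action | $\mathsf g$ | $(\mathsf y,\circ)$ | $(\mathsf y,+)$ | $(\mathsf y,-)$ |
|---|---|---|---|---|
| Feature | $e_1$ | $e_2$ | $e_3$ | $e_4$ |
| Reward | $1$ | $1/2$ | $(1+\sigma)/2$ | $(1-\sigma)/2$ |

Both states have optimal value $1$, so all first-stage actions tie and $\Delta_{\min}=1/2$. The law of the log does not depend on $\sigma$. For each action at $\mathsf y$, the gaps under the two signs sum to $1$. Hence every policy satisfies
$$\mathrm{SubOpt}_{\sigma=1}(\pi)+\mathrm{SubOpt}_{\sigma=-1}(\pi)=\Pr\nolimits_\pi(s_2=\mathsf y).\tag{1}$$

### A.2 Proof of Theorem 1

Let $\epsilon=1/(4\sqrt K)$. There is one initial state, with actions $1,2,3$ and features $e_1,e_2,e_3$. For $j\in\{1,2\}$ and $j'=3-j$, the MDP $M_j$ has these transitions.

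| Action | $\mathsf g$ | $\mathsf z$ | $\mathsf y_j$ | $\mathsf y_{j'}$ |
|---|---|---|---|---|
| $j$ | $1/2$ | $1/2-\epsilon$ | $\epsilon$ | $0$ |
| $j'$ | $(1-\epsilon)/2$ | $(1-\epsilon)/2$ | $0$ | $\epsilon$ |
| $3$ | $0$ | $3/4$ | $1/8$ | $1/8$ |

The states $\mathsf g,\mathsf z$ have features $e_1,e_2$ and rewards $1,0$. At $\mathsf y_i$, the action $\circ$ has feature $(e_1+e_2)/2$ and reward $1/2$. A second action at $\mathsf y_i$ has feature $e_{2+i}$. Its reward is $0$ at $\mathsf y_j$ and $1$ at $\mathsf y_{j'}$.

Actions $1$ and $2$ both have optimal value $(1+\epsilon)/2$, and action $3$ has value $3/16$. Positive second-stage gaps equal $1/2$, so $\Delta_{\min}\ge1/4$.

The logger draws its first action uniformly, so its positive occupancies are at least $1/24$. It covers the optimal policy that starts with action $j$. For that policy, the positive eigenvalues of $\Sigma_h^*$ are at least $1/4$.

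Action $i\in\{1,2\}$ reaches $\mathsf y_i$ with probability $\epsilon$ in both MDPs. There, the two gaps of either action sum to $1/2$. Action $3$ loses at least $1/4$ in both MDPs. So every policy has
$$\mathrm{SubOpt}_{M_1}(\pi)+\mathrm{SubOpt}_{M_2}(\pi)\ge\epsilon/2.$$

Bounding KL by $\chi^2$, each episode contributes at most $2(\epsilon/2)^2/(1/4)=2\epsilon^2$ to the KL divergence between the two logs. By Pinsker's inequality, their total variation distance is at most $1/4$. The two expected sub-optimalities therefore sum to at least $3\epsilon/8$, and the two probabilities of being sub-optimal sum to at least $3/4$. Finally, $3\epsilon/16\ge1/(22\sqrt K)$. ∎

### A.3 Proof of Theorem 2

Let $s_1$ be uniform on $(0,1]$, and put $t(s)=e^{-1/s}$. The two first-stage actions have features
$$\phi_1(s,0)=e_1,\qquad\phi_1(s,1)=(1-t(s))e_2+t(s)e_3.$$
Coordinates $1$ and $2$ lead to $\mathsf g$, and coordinate $3$ leads to $\mathsf y$. The logger plays action $0$ with probability $q$, so Assumption 1 holds with $\omega_h=q$.

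The matrix $G=\mathbb E[\phi_1(s,1)\phi_1(s,1)^\top]$ is invertible on $\mathrm{span}(e_2,e_3)$. Fix $q$ so small that $1/q>e_2^\top G^{-1}e_2/(1-q)$. The remaining statements hold with probability tending to one.

By the law of large numbers, there is a constant $c_0>0$ with
$$\|e_1\|_{\Sigma_1^{-1}}-\|e_2\|_{\Sigma_1^{-1}}\ge3c_0/\sqrt K,\qquad\|e_3\|_{\Sigma_1^{-1}}=O(1/\sqrt K).$$
Also $v_{\mathsf g}:=\hat V_2(\mathsf g)\to1$ and $v_{\mathsf y}:=\hat V_2(\mathsf y)\to1/2$. Since $\hat Q_2(\mathsf y,\pm)=0$, the policy plays $\circ$ at $\mathsf y$.

The first-stage regression target is a bounded linear combination of the indicators of $\mathsf g$ and $\mathsf y$. Thus $\hat w_1=(v_{\mathsf g},v_{\mathsf g},v_{\mathsf y},0)+O_P(K^{-1/2})$, and clipping is inactive at this stage. Uniformly in $s$,
$$\hat Q_1(s,1)-\hat Q_1(s,0)\ge\frac{3c_0\beta_K-O_P(1)}{\sqrt K}-\Big(\frac12+o(1)\Big)t(s)\ge\frac{2c_0\beta_K}{\sqrt K}-t(s).$$

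The policy therefore plays action $1$, and loses $t(s)/2$, whenever $t(s)\le u:=c_0\beta_K/\sqrt K$. Put $\ell=\log(1/u)$, which lies in $[1,\log K]$ for large $K$. The states with $t(s)\in[u/e,u]$ have probability $1/(\ell(\ell+1))$. Since $\beta_K\to\infty$,
$$\mathrm{SubOpt}(\hat\pi_K)\ge\frac{u}{2e\,\ell(\ell+1)}\ge\frac1{\sqrt K\log^2K}.$$
Every action chosen lies in the behavior support, so the constraint changes nothing. ∎

### A.4 Proof of Theorem 4

**Construction of the MDPs.** There is one initial state, with actions $a\in[0,1]$ and features $\phi_1(a)=((1-a)^2,\,2a(1-a),\,a^2,\,0)$. For $\alpha\in[0,1]$, set
$$\nu_1(\mathsf y)=\tfrac12\big(\alpha^2,\,-\alpha(1-\alpha),\,(1-\alpha)^2,\,0\big),\qquad\nu_1(\mathsf g)=(1,1,1,0)-\nu_1(\mathsf y).$$
Then $P_1(\mathsf y\mid a)=(a-\alpha)^2/2$. The normalization holds because $1+(5/4)^2+1\le4$.

**Construction of the logger.** Let $K_0=0$. For $j\ge1$, let $K_j=4^{3^j}$ and $\epsilon_j=1/(4\sqrt{K_j})$. Draw independently:

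- $\sigma$ uniformly from $\{\pm1\}$;
- $\alpha$ uniformly from $[1/4,3/4]$;
- each $Z_j$ uniformly from $[-2,-1]\cup[1,2]$.

The decoys are $\alpha_j=\alpha+\epsilon_jZ_j$. In episodes $K_{j-1}<k\le K_j$, the logger plays $\alpha$ or $\alpha_j$ according to a fair coin. Each draw defines an instance with $\omega_h=1/2$, where $\pi^*$ plays $\alpha$.

Let $D$ be the multiset of the first $K_j$ episodes. We claim that, as $j\to\infty$,
$$\mathrm{TV}\big(\mathrm{Law}(\alpha,\alpha_j,D),\ \mathrm{Law}(\alpha_j,\alpha,D)\big)\le\tfrac18+o(1).\tag{2}$$
Let $z=(\alpha_1,\dots,\alpha_{j-1})$. Let $p(u,v,z)$ be the density of $(\alpha,\alpha_j,z)$, and let $Q_{u,v,z}$ be the conditional law of $D$. We exchange $u$ and $v$ in each factor separately.

**Step 1: The prior.** We have
$$p(u,v,z)=p_j(v-u)\,p_0(u)\prod_{1\le i<j}p_i(z_i-u),$$
where $p_0$ is the density of $\alpha$ and $p_i$ is the even density of $\epsilon_iZ_i$. A shift by $t$ changes $p_0$ by at most $4|t|$ in $L^1$, and changes $p_i$ by at most $2|t|/\epsilon_i$. Since $|v-u|\le2\epsilon_j$,
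$$\int|p(u,v,z)-p(v,u,z)|\le2\epsilon_j\Big(4+\sum_{1\le i<j}2/\epsilon_i\Big)=o(1).$$

**Step 2: The data.** Fix $u,v,z$ with $\epsilon_j\le|u-v|\le2\epsilon_j$. Modify $Q_{u,v,z}$ and $Q_{v,u,z}$ so that every play of $u$ or $v$ ends in $\mathsf g$. Each law moves by at most $K_j\epsilon_j^2=1/16$ in total variation.

In the modified laws, use the same logger coins for the first $K_{j-1}$ episodes. At an earlier decoy, the two trap probabilities differ by at most $|u-v|$. So all outcomes at earlier decoys can be coupled, except with probability $2K_{j-1}\epsilon_j=o(1)$.

Let $m\le K_{j-1}$ be the number of early episodes that did not play a decoy, and let $n=K_j-K_{j-1}$. In both laws, $u$ and $v$ are played $m+n$ times in total. The count of $u$ is $m+\mathrm{Bin}(n,\frac12)$ in one law and $\mathrm{Bin}(n,\frac12)$ in the other, and it determines the rest of $D$.

By unimodality, shifting this binomial by one moves it in total variation by its largest point mass, which is at most $n^{-1/2}$. The two counts are therefore within $K_{j-1}/\sqrt n=o(1)$. This proves (2).

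**Step 3: The loss.** For an order-free learner, let $R(u)=\mathbb E_{a_1\sim\hat\pi_{K_j}}(a_1-u)^2$. We always have
$$R(\alpha)+R(\alpha_j)\ge(\alpha-\alpha_j)^2/2\ge\epsilon_j^2/2,$$
so one of the two terms is at least $\epsilon_j^2/4$. By (2), $R(\alpha)\ge\epsilon_j^2/4$ with probability at least $7/16-o(1)$.

The sign $\sigma$ is independent of $(\alpha,\hat\pi_{K_j})$. By (1), with conditional probability at least $1/2$, the sub-optimality is at least $R(\alpha)/4$. Hence
$$\Pr\big(\mathrm{SubOpt}(\hat\pi_{K_j})\ge1/(256K_j)\big)\ge7/32-o(1).$$

Let $q_j$ be this probability conditional on the instance. The reverse Fatou lemma gives $\mathbb E\limsup_jq_j\ge7/32$. Some instance therefore has $\limsup_jq_j\ge7/32>1/5$. ∎

**Proof of Remark 3.** Use the same MDPs, with the first action drawn i.i.d. uniformly from $[0,1]$. Feature coverage then holds. By (1), a policy that is optimal for both signs has $R(\alpha)=0$.

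For each $K$, the laws of the log for different $\alpha$ are mutually absolutely continuous, and the events $\{R(\alpha)=0\}$ are disjoint. So only countably many of these events have positive probability. Choose $\alpha$ whose event is null for every $K$. For one of the two signs, the learner is then sub-optimal with probability at least $1/2$ for infinitely many $K$. ∎

## Appendix B. Proofs of the Upper Bounds

Here "eventually" means almost surely for all sufficiently large sample sizes.

### B.1 Support lemmas

The first lemma is a qualitative form of the one-step-back argument for low-rank MDPs (Agarwal et al., 2020).

**Lemma 1.** If $h<H$ and $\phi_h(s,a)\in L_h^*$, then $P_h(\cdot\mid s,a)\ll d_{h+1}^*$.

*Proof.* Let $N$ be a set of states with $d_{h+1}^*(N)=0$. The function $P_h(N\mid\cdot)=\langle\phi_h,\nu_h(N)\rangle$ is nonnegative and has mean zero under $d_h^*$, so it vanishes $d_h^*$-almost everywhere. Thus $\nu_h(N)^\top\Sigma_h^*\nu_h(N)=0$, which means $\nu_h(N)\perp L_h^*$. ∎

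**Lemma 2.** There is $\lambda\in(0,1]$ such that eventually, for every $h$,
$$\sum_{k\le n:\ \phi_h^k\in L_h^*}\phi_h^k\phi_h^{k\top}\succeq\lambda n\,\Pi_{L_h^*}.$$

*Proof.* Let $Y_k=\phi_h^k\phi_h^{k\top}\mathbf 1\{\phi_h^k\in L_h^*\}$. By Assumption 1, its mean given the earlier episodes dominates $G_h=\mathbb E_{\pi^*}[\omega_h\phi_h\phi_h^\top]$. Since $\omega_h>0$, the range of $G_h$ is $L_h^*$.

All these matrices vanish on the orthogonal complement of $L_h^*$. The strong law for bounded martingale differences then gives $n^{-1}\sum_{k\le n}Y_k\succeq G_h-o(1)\Pi_{L_h^*}$. ∎

Write $J(\pi;c)$ and $V_h^\pi(\cdot\,;c)$ for values under the reward $r+c$. Let $\varepsilon_n=2H\beta_n/\sqrt{\lambda n}$, so that $\varepsilon_n=o(n^{-1/3})$. The next lemma adapts the analysis of Jin et al. (2021).

**Lemma 3.** Fix $c$ and $m\ge0$, and let $\mathcal B$ be determined by the first $m$ episodes. Eventually, the output $\hat\pi$ of $\mathrm{PEVI}(n,\mathcal B,c)$ satisfies the following.

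(a) $\hat J_n(\mathcal B,c)\le J(\hat\pi;c)+\varepsilon_n$. If $c=0$, then also $\hat Q_h\le Q_h^*$ everywhere.

(b) Let $\pi$ be any policy that almost surely plays actions in $\mathcal B$ with features in $L^*$. Then $\hat V_h\ge V_h^\pi(\cdot\,;c)-\varepsilon_n$ holds $d_h^\pi$-almost everywhere, and $\hat J_n(\mathcal B,c)\ge J(\pi;c)-2\varepsilon_n$.

*Proof.* Condition on the first $m$ episodes. Implicit constants may depend on $d,H,m$. Each $\hat V_h$ has the form
$$s\mapsto\max_{a\in\mathcal B_h(s)}\mathrm{clip}\big(c_h+\langle\phi_h,w\rangle-\|A\phi_h\|\big),\qquad\|w\|\le2Hn,\quad\|A\|\le\beta_n.$$
This function is $1$-Lipschitz in each of $w$ and $A$, in sup norm. So the class has a $1/n$-net of log-size $O(\log n)$.

Put $\eta_k(V)=r_h^k+V(s_{h+1}^k)-T_hV(s_h^k,a_h^k)$. Apply Lemma 4 to episodes $m+1,\dots,n$ and to each net element. The Gram matrix of those episodes, plus $I$, is dominated by $\Sigma_h$. The first $m$ episodes and the net error contribute $O(1)$. Hence, with probability at least $1-n^{-2}$, for all $h$,
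$$\Big\|\sum_{k\le n}\phi_h^k\eta_k(\hat V_{h+1})\Big\|_{\Sigma_h^{-1}}=O(\sqrt{\log n}).$$
Hoeffding's inequality over the net similarly gives $|\hat J_n-\mathbb E_{d_1}\hat V_1|=O(\sqrt{\log n/n})$. By Borel–Cantelli, both bounds hold eventually, and the second is then at most $\varepsilon_n$.

Write $T_h\hat V_{h+1}=\langle\phi_h,w_h\rangle$ with $\|w_h\|\le2H\sqrt d$. Then
$$\hat w_h-w_h=\Sigma_h^{-1}\Big(\sum_k\phi_h^k\eta_k(\hat V_{h+1})-w_h\Big).$$
Since $\beta_n/\sqrt{\log n}\to\infty$, eventually $|\langle\phi_h,\hat w_h-w_h\rangle|\le b_h$ everywhere. The function $c_h+T_h\hat V_{h+1}$ lies in the clipping interval, so
$$c_h+T_h\hat V_{h+1}-2b_h\le\hat Q_h\le c_h+T_h\hat V_{h+1}.$$

Backward induction with the upper inequality gives (a). For (b), telescope the lower inequality along $\pi$. Use $\hat V_h(s)\ge\hat Q_h(s,a)$ for $a\in\mathcal B_h(s)$, and the bound $b_h\le\beta_n/\sqrt{\lambda n}$ for features in $L_h^*$, which follows from Lemma 2. ∎

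In particular, taking $\pi=\pi^*$, eventually
$$|\hat J_n(\mathcal A,0)-J^*|\le2\varepsilon_n.\tag{3}$$

### B.2 Proof of Theorem 3

**Step 1: Some member is exactly optimal.** Apply Lemma 3 to the deterministic sets $\mathcal B^{L^*}$, with $c=0$ and $\pi=\pi^*$. Let $\hat\pi$ be the output on $m$ episodes. Eventually $\varepsilon_m<\Delta_{\min}$, and for every $s$ outside a $d_h^*$-null set $N_h$,
$$\phi_h(s,\hat\pi_h(s))\in L_h^*,\qquad Q_h^*(s,\hat\pi_h(s))\ge\hat V_h(s)\ge V_h^*(s)-\varepsilon_m.$$
The first statement holds because $d_h^*$-almost every state has an action at distance zero from $L_h^*$. The second uses $V_h^{\pi^*}=V_h^*$, which holds $d_h^*$-almost everywhere. By Assumption 2, $\hat\pi_h(s)$ has zero gap for $s\notin N_h$.

Under $\hat\pi$, we have $s_1\notin N_1$ almost surely. If $s_h\notin N_h$, Lemma 1 gives $s_{h+1}\notin N_{h+1}$ almost surely. So $\hat\pi$ is optimal, and its features lie in $L^*$ almost surely.

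By Lemma 2, eventually each $L_h^*$ has a basis among the first $m$ logged features. Thus $\hat\pi$ is a member $\pi^{i^*}$ of the ensemble, for some almost surely finite index $i^*$.

**Step 2: The test selects an optimal member.** There are countably many members, and each is determined by a fixed prefix. So, almost surely, the conclusion of Lemma 3 holds for all of them, each with its own threshold.

By Lemma 3(b) and (3), the member $\pi^{i^*}$ eventually passes the test, since $4\varepsilon_K\le K^{-1/3}$. For each sub-optimal $\pi^i$ with $i<i^*$, Lemma 3(a) and (3) give, eventually,
$$\hat J_K(\mathcal A,0)-\hat J_K(\pi^i,0)\ge\mathrm{SubOpt}(\pi^i)-3\varepsilon_K>K^{-1/3}.$$
There are finitely many such $i$. Hence the first member to pass is eventually optimal. ∎

### B.3 Proof of Theorem 5

Enumerate all tuples $(w_1^i,\dots,w_H^i,\gamma_i)\in\mathbb Q^{dH}\times\mathbb Q_{>0}$. Define the candidate costs
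$$c_h^i(s,a)=\mathrm{clip}_{[0,1]}\Big(\max_{a'}\langle\phi_h(s,a')-\phi_h(s,a),w_h^i\rangle-\gamma_i\Big).$$
For a finite index set $S$ and subspaces $L$, put
$$F_h(s,a)=\max_{i\in S}c_h^i(s,a)+\mathrm{dist}(\phi_h(s,a),L_h),\qquad f_h(s)=\min_aF_h(s,a)\in[0,2],$$
where an empty maximum is zero. Say that $L$ *certifies* $S$ if both conditions below hold.

- **(C1)** For all $k\le K$, we have $f_1(s_1^k)=0$. Moreover, $f_{h+1}(s_{h+1}^k)=0$ whenever $h<H$ and $\phi_h^k\in L_h$.
- **(C2)** For all $h$, we have $\sum_{k\le K:\,\phi_h^k\in L_h}\phi_h^k\phi_h^{k\top}\succeq(K/\rho_K)\Pi_{L_h}$.

> **Algorithm 2: Order-free span certification**
>
> 1. Retain each $i\le\log K$ with $\hat J_K(\mathcal A,c^i)\le\hat J_K(\mathcal A,0)+K^{-1/3}$. Let $S_n$ be the set of retained indices up to $n$.
> 2. Find the largest $n\le\log K$ for which some $L$ certifies $S_n$.
> 3. Output the policy that minimizes the corresponding $F_h(s,\cdot)$. If there is no such $n$, output a fixed policy.

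By (C2), each $L_h$ is spanned by logged features, so the search is finite. Ties between subspaces are broken lexicographically by their projection matrices. The learner is therefore order-free.

**Step 1: One candidate measures the true gaps.** Write $Q_h^*=\langle\phi_h,w_h^*\rangle$. Fix a positive rational $\gamma\le\min\{1,\Delta_{\min}/3\}$. Choose $i^*$ with $\gamma_{i^*}=\gamma$ and $\|w_h^{i^*}-w_h^*\|\le\gamma/2$ for all $h$. The maximum in the definition of $c_h^{i^*}$ is within $\gamma$ of $\Delta_h(s,a)$. Since $\Delta_h\in\{0\}\cup[3\gamma,H]$,
$$\frac\gamma H\,\Delta_h\le c_h^{i^*}\le\Delta_h.\tag{4}$$

**Step 2: The selected set contains $i^*$.** By (4), $J(\pi;c^{i^*})\le J^*$ for every policy $\pi$. Lemma 3(a) and (3) show that $i^*$ is eventually retained.

Let $S^0$ be the deterministic set of indices $i\le i^*$ with $J(\pi^*;c^i)=J^*$. Every other $i\le i^*$ has $J(\pi^*;c^i)>J^*$, and is eventually discarded by Lemma 3(b) and (3). Thus eventually $i^*\in S_{i^*}\subseteq S^0$.

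For the pair $(S^0,L^*)$, the function $f_h$ vanishes $d_h^*$-almost everywhere. By Lemma 1, (C1) almost surely holds for every $K$. It then holds for every subset of $S^0$ as well. Lemma 2 gives (C2) eventually. So the selected $n$ is eventually at least $i^*$, and $i^*\in S_n$.

**Step 3: Every certificate generalizes.** We use a sample-compression argument (Littlestone and Warmuth, 1986). Fix $h<H$. For $I\subseteq[K]$ with $|I|\le d$, let
$$\xi_k^I=\mathbf 1\big\{\phi_h^k\in\mathrm{span}(\phi_h^l:l\in I,\ l\le k)\big\}.$$
This variable is known before $s_{h+1}^k$ is drawn. For any subspace $L_h$, some $I$ gives $\xi_k^I=\mathbf 1\{\phi_h^k\in L_h\}$ for all $k\le K$. Indeed, take the times at which the span of the logged features lying in $L_h$ grows. The order of the log is used here only in the analysis.

For fixed $S$, the function $f_{h+1}$ is $1$-Lipschitz in $\Pi_{L_{h+1}}$, in sup norm. There are at most $K$ possible sets $S$. Hence all possible $f_{h+1}$ are covered by a deterministic $1/K$-net of size $K^{O(d^2)}$.

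Apply Lemma 5 to $\xi_k^I\tilde f(s_{h+1}^k)/2$, for every $I$ and every net element $\tilde f$. Apply it also to $\tilde f(s_1^k)/2$, for a net of the functions $f_1$. Take total failure probability $K^{-2}$.

Under (C1), the observed sum for the nearest net element is at most $1$. By Borel–Cantelli, eventually every certificate satisfies
$$\mathbb E_{d_1}f_1\le\frac{C_1\log K}K,\qquad\sum_{k\le K:\ \phi_h^k\in L_h}P_hf_{h+1}(s_h^k,a_h^k)\le C_1\log K,\tag{5}$$
where $C_1$ depends only on $d$ and $H$.

**Step 4: From a certificate to sub-optimality.** Consider the selected certificate. Let $u=\int f_{h+1}\,d\nu_h$, so that $\|u\|\le2\sqrt d$, and let $v=\Pi_{L_h}u$.

If $\phi_h^k\in L_h$, then $\langle\phi_h^k,v\rangle=P_hf_{h+1}(s_h^k,a_h^k)$, which lies in $[0,\|v\|]$. Hence (C2) and (5) give
$$\frac K{\rho_K}\|v\|^2\le\sum_{k:\ \phi_h^k\in L_h}\langle\phi_h^k,v\rangle^2\le\|v\|\,C_1\log K.$$
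Thus $\|v\|\le\eta:=C_1\rho_K\log K/K$. For every $(s,a)$,
$$P_hf_{h+1}(s,a)=\langle\phi_h,v\rangle+\langle(I-\Pi_{L_h})\phi_h,u\rangle\le\eta+2\sqrt d\,F_h(s,a).$$

Let $x_h=\mathbb E_{\hat\pi_K}F_h(s_h,a_h)=\mathbb E_{\hat\pi_K}f_h(s_h)$. Then $x_1\le\eta$ and $x_{h+1}\le\eta+2\sqrt d\,x_h$, so $x_h\le(3\sqrt d)^{h-1}\eta$. Since $i^*\in S_n$, inequality (4) yields
$$\mathrm{SubOpt}(\hat\pi_K)\le\frac H\gamma\sum_hx_h\le\frac{H^2(3\sqrt d)^HC_1}{\gamma}\cdot\frac{\rho_K\log K}K.\qquad∎$$

## Appendix C. Auxiliary Lemmas

**Lemma 4 (from Abbasi-Yadkori et al., 2011, Theorem 1).** Let $x_k\in\mathbb R^d$ be predictable with $\|x_k\|\le1$, and let $\eta_k$ be martingale differences with $|\eta_k|\le R$. Put $\Lambda=I+\sum_{k\le n}x_kx_k^\top$. With probability at least $1-\delta$,
$$\Big\|\sum_{k\le n}x_k\eta_k\Big\|_{\Lambda^{-1}}^2\le R^2\big(d\log(1+n)+2\log(1/\delta)\big).$$

The last lemma is a standard form of the online-to-batch bound used by Nguyen-Tang et al. (2023).

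**Lemma 5.** Let $X_k\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and put $m_k=\mathbb E[X_k\mid\mathcal F_{k-1}]$. With probability at least $1-\delta$,
$$\sum_{k\le n}m_k\le2\sum_{k\le n}X_k+2\log(1/\delta).$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$, so $\mathbb E[e^{-X_k}\mid\mathcal F_{k-1}]\le e^{-m_k/2}$. Hence $\exp\sum_{k\le n}(m_k/2-X_k)$ has mean at most one. Apply Markov's inequality. ∎
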